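# Large time zero temperature dynamics of the spherical 2-spin glass on a finite graph: how far the $t^{-3}$ law extends

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fyodorov, Perret and Schehr found that, at zero temperature, the averaged excess energy of the fully connected spherical 2-spin glass decays as $t^{-3}$ once $t\gg N^{2/3}$. We determine how much of this law survives when independent standard Gaussian couplings are placed on the edges of a finite connected graph. On every fixed graph other than a star, we prove that the decay is $A\,t^{-3}(\ln t)^m$, where $A>0$ and $m$ is the largest number of cut vertices separating two vertices of degree at least two. Thus only stars can relax faster than $t^{-3}$, the pure power law holds on every 2-connected graph, and every positive integer power of the logarithm occurs. For graphs of bounded degree and large diameter $D$, we prove that the exponent changes from $2$ to $3$ only at the time $D^{D/2}$, to logarithmic accuracy. This time exceeds every power of $N$.

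## 1. Introduction and model

The spherical 2-spin glass [1] is one of the few disordered systems whose relaxation can be computed. For infinitely many spins with mean-field couplings, its energy at zero temperature approaches the ground state value as $1/t$ [2]. Fyodorov, Perret and Schehr [3], referred to below as FPS, studied a large but finite number $N$ of spins, with a coupling matrix from the Gaussian Orthogonal Ensemble (GOE). They found a second regime, $t\gg N^{2/3}$, in which the averaged excess energy is of order $N^{4/3}t^{-3}$. It is produced by rare samples whose two largest eigenvalues are almost equal.

This picture was confirmed numerically in [4]. For dense Wigner matrices with smooth entries, the law of the first gap is now known to agree with that of the GOE up to an additive error $N^{-1+o(1)}$ [5]. The infinite model on a sparse random graph was studied in [6].

FPS call their exponent universal. We ask whether another interaction graph can improve it or spoil it, and how long one must wait to observe it. The von Neumann–Wigner rule [7], that a real degeneracy costs two conditions, suggests the exponent 3. It does not settle the question, because the matrices supported on a graph need not meet the set of degenerate matrices transversally. Indeed, a logarithmic excess of small spacings was noticed for $3\times3$ tridiagonal matrices in [8] and discussed for band matrices in [9]. Minami-type estimates [10] apply to general graphs with diagonal disorder, but they give only a linear bound on the probability of a small gap. We know of no earlier determination of this probability for a general graph.

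Let $G=(V,E)$ be a finite connected simple graph with $N\ge2$ vertices and $n$ edges. The Hamiltonian is
$$H=-\frac12\sum_{i\ne j}J_{ij}s_is_j,\qquad \sum_i s_i^2=N. \tag{1}$$
The symmetric matrix $J$ vanishes on the diagonal and outside $E$. Unless stated otherwise, the couplings $J_e$, $e\in E$, are independent standard Gaussian variables. The dynamics is
$$\dot s=(J-z(t))\,s, \tag{2}$$
where $z(t)$ maintains the constraint.

Write $\lambda_1\ge\dots\ge\lambda_N$ for the eigenvalues of $J$, and put $r_j=\lambda_1-\lambda_j$ and $g=r_2$. If $\xi_j$ are the components of $s(0)$ in an eigenbasis, the excess energy per spin is
$$\Delta e(t)=\frac12\sum_j r_jp_j,\qquad p_j=\frac{\xi_j^2e^{-2r_jt}}{\sum_i\xi_i^2e^{-2r_it}}. \tag{3}$$

We treat two initial conditions, labelled by a parameter $\kappa$. The value $\kappa=2$ denotes the choice $\xi_j=1$ of FPS. The value $\kappa=1$ denotes a uniformly random point of the sphere, independent of $J$, and $\Delta e$ then includes the average over this point. A bar denotes the average over $J$. We also consider the stationary response function of FPS,
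$$R_{\rm st}(t)=\frac1N\,\overline{\sum_{j\ge2}e^{-r_jt}}. \tag{4}$$

## 2. Summary of the main results

A *leaf* is a vertex of degree one. A connected graph is a *star* if at most one of its vertices is not a leaf. A vertex $v\notin\{a,b\}$ *separates* $a$ from $b$ if it lies on every path between them. When $G$ is not a star, define
$$m=m(G)=\max_{a\ne b\ \text{not leaves}}\#\{v:\ v\text{ separates }a\text{ from }b\}. \tag{5}$$
We write $\sim$ when a ratio tends to one, and $\asymp$ when it stays between positive constants.

**Theorem 1.** *Fix a connected graph $G$ which is not a star. There is $a_G\in(0,\infty)$ such that, as $\epsilon\to0$ and $t\to\infty$,*
$$\mathbb P(g\le\epsilon)\sim\frac{a_G}2\,\epsilon^2\ln^m\frac1\epsilon,\qquad
\overline{\Delta e}(t)\sim\frac{3\zeta(3)a_G}{4\kappa^3}\,\frac{\ln^mt}{t^3},\qquad
R_{\rm st}(t)\sim\frac{a_G}N\,\frac{\ln^mt}{t^2}. \tag{6}$$
*These relations hold with $\asymp$ in place of $\sim$ for every joint density of the couplings which is bounded below near the origin and bounded above by $C(1+\|J\|)^{-n}$.*

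*For a star with Gaussian couplings, $\overline{\Delta e}(t)\asymp t^{-N}$.*

Thus $t^{-3}$ is a lower bound on every connected graph except the stars with $N\ge4$. It is attained on all 2-connected graphs, which include the complete graphs with $N\ge3$ and hypercubic boxes in dimension at least two. A tree of diameter $D\ge3$ has $m=D-3$, so an open chain of $N\ge4$ spins relaxes as $t^{-3}\ln^{N-4}t$.

The chain of five spins, with couplings $J_1,\dots,J_4$, shows the mechanism. There
$$(\lambda_1^2-\lambda_2^2)^2=(J_1^2+J_2^2-J_3^2-J_4^2)^2+4J_2^2J_3^2 .$$
The tunnelling amplitude $J_2J_3$ factorizes at the middle vertex, and its density diverges logarithmically at zero. The main work in Theorem 1 is to show that, on any graph, no other degeneration contributes more.

Our second result is uniform in the size of the graph.

**Theorem 2.** *For each $d\ge2$ there are constants $C,C_0$ with the following property. Let $G$ be connected, with degrees at most $d$, diameter $D\ge4$ and independent standard Gaussian couplings. Put $t_*=D^{D/2}$. Then, for all $t\ge1$,*
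$$C^{-D}\ \le\ \frac{\overline{\Delta e}(t)}{t^{-2}\min(1,t_*/t)}\ \le\ C^D\Big(1+\frac{\ln_+(t/t_*)}D\Big)^D . \tag{7}$$
*Moreover, for every $K\ge C_0\sqrt{\ln N}$ and $t\ge1$,*
$$\overline{\Delta e}(t)\ge e^{-CK^2}\,t^{-2}\min\Big(1,\frac{(K/4d)^D}{t}\Big). \tag{8}$$

Along any sequence of such graphs with $d$ fixed and $D\to\infty$, the bounds (7) give two regimes:
$$\frac{\ln\overline{\Delta e}(t_*^{\,x})}{\ln t_*}\longrightarrow
\begin{cases}-2x, & 0<x\le1,\\ 1-3x, & x\ge1.\end{cases} \tag{9}$$

Since $N\le d^{D+1}$, we have $t_*\ge N^{c\ln\ln N}$. No family of bounded degree, not even a family of expanders, therefore shares the polynomial crossover time of the mean-field model. When $m=0$, the amplitude of the $t^{-3}$ law is at least $C^{-D}t_*$, which also exceeds every power of $N$. The chain shows that the logarithmic factor in (7) cannot be removed.

## 3. Zero temperature dynamics on a fixed graph

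In this section the constants $c,C>0$ may depend on $G$ and on the density of the couplings.

### 3.1. Energy density and the first gaps

Averaged over the initial condition, $p_j/(p_1+p_j)$ equals $1/(1+e^{\kappa r_jt})$ for $j\ge2$. For $\kappa=1$ this follows because the mean of $q^2\sin^2\phi/(\cos^2\phi+q^2\sin^2\phi)$ over $\phi$ is $q/(1+q)$.

With $\tilde p=p_2/(p_1+p_2)$, formula (3) reads $2\Delta e=g\tilde p+\sum_{j\ge3}p_j(r_j-g\tilde p)$. Hence
$$0\le\Delta e(t)-\frac g{2(1+e^{\kappa gt})}\le\frac Nt e^{-r_3t/2},\qquad \Delta e(t)\le\frac Nte^{-gt/2}, \tag{10}$$
where $r_3=\infty$ if $N=2$. It follows that, for $\gamma>0$,
$$\mathbb P(g\le\epsilon)\asymp\epsilon^\gamma\ln^m(1/\epsilon)\quad\Longrightarrow\quad\overline{\Delta e}(t)\asymp t^{-1-\gamma}\ln^mt. \tag{11}$$
For the lower bound in (11), keep the samples with $c/t<g\le1/t$, with $c$ small. On a star, $g$ is a constant multiple of $(\sum_eJ_e^2)^{1/2}$, so (11) applies with $\gamma=N-1$ and no logarithm. This proves the last assertion of Theorem 1.

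From now on $G$ is not a star, so $n\ge3$. Let $\sigma_1(M)\le\sigma_2(M)\le\cdots$ denote the eigenvalues of a symmetric matrix $M$, and put
$$P_k(\lambda,\epsilon)=\mathbb P\big(\lambda-J\succ0,\ \sigma_k(\lambda-J)\le\epsilon\big).$$
Since $\lambda_1\ge0$, the integral of $P_k$ over $\lambda>0$ is $\overline{(\epsilon-r_k)_+}$. Therefore
$$\frac\epsilon2\,\mathbb P(r_k\le\epsilon/2)\le\int_0^\infty P_k(\lambda,\epsilon)\,d\lambda\le\epsilon\,\mathbb P(r_k\le\epsilon). \tag{12}$$

### 3.2. The effective coupling between two sites

Let $M$ be a symmetric matrix supported on $E$ and on the diagonal. For $U\subset V$, write $M_U$ for the principal submatrix and
$$S^U=M_U-M_{UU^c}M_{U^c}^{-1}M_{U^cU}$$
for the Schur complement. Such complements can be taken in stages, and
$$M=T^{\mathsf T}(S^U\oplus M_{U^c})\,T,\qquad T=\begin{pmatrix}1&0\\M_{U^c}^{-1}M_{U^cU}&1\end{pmatrix}. \tag{13}$$
By the min-max principle, a congruence by $T$ multiplies each ordered eigenvalue by a factor between $\|T^{-1}\|^{-2}$ and $\|T\|^2$.

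The first lemma is a form of the maximal volume principle [11].

**Lemma 1.** *If $M\succ0$ has size at most $N$, then $\sigma_k(M)\le\min_{|U|=k}\|S^U\|\le N^k\sigma_k(M)$.*

*Proof.* We have $(S^U)^{-1}=(M^{-1})_U$, so the first inequality is interlacing. The principal minors of order $k$ of $M^{-1}$ sum to at least $(\sigma_1\cdots\sigma_k)^{-1}$, and one of them is at least $N^{-k}$ times this number. The $k-1$ largest eigenvalues of that submatrix are at most $\sigma_1^{-1},\dots,\sigma_{k-1}^{-1}$. Its smallest eigenvalue is thus at least $N^{-k}/\sigma_k$. ∎

For $U=\{a,b\}$ we write $S=S^U$ and use the subscript $*$ for $U^c$. Let $F^G_{ab}$ be the $(a,b)$ cofactor of $M$. Expansion over permutations and Cramer's rule give
$$F^G_{ab}=\sum_{\pi:a\to b}\ \prod_{e\in\pi}(-M_e)\,\det M_{V\setminus\pi},\qquad S_{ab}=-\frac{F^G_{ab}}{\det M_*}, \tag{14}$$
where $\pi$ runs over self-avoiding paths. The entry $S_{ab}$ does not involve $M_{aa}$ or $M_{bb}$. When the other entries are fixed, $S_{aa}$ and $S_{bb}$ are translates of $M_{aa}$ and $M_{bb}$.

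A polynomial is *multi-affine* if it has degree at most one in each variable. Cofactors are multi-affine in the linear coordinates $(x,y)$ defined by
$$M=\sum_{uv\in E}x_{uv}(\mathbf e_u-\mathbf e_v)(\mathbf e_u-\mathbf e_v)^{\mathsf T}+\sum_vy_v\,\mathbf e_v\mathbf e_v^{\mathsf T}, \tag{15}$$
because each coordinate multiplies a matrix of rank one.

The next two lemmas are proved in Appendices A and B.

**Lemma 2.**

*(a) Let $F(x_1,\dots,x_k)$ be multi-affine, with coefficient $1$ in front of $x_1\cdots x_k$. If the $x_i$ are independent with densities at most $1$, then $\mathbb P(|F|\le\epsilon)\le(2/(1-\alpha))^k\epsilon^\alpha$ for $0\le\alpha<1$. Consequently, any nonzero multi-affine $F$ satisfies $\mathrm{vol}\{|F|\le\epsilon\}=O(\epsilon^{1/2})$ on bounded sets.*

*(b) If $F$ is multi-affine and irreducible over $\mathbb R$, then $\mathrm{vol}\{|F|\le\epsilon\}=O(\epsilon)$ on bounded sets.*

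*(c) Let $f$ be $W$-Lipschitz on a box $Q$, and odd under some isometry of $Q$ onto itself. Then $\mathrm{vol}\{|f|\le\epsilon\}\ge c_Q\min(1,\epsilon/W)$.*

**Lemma 3.** *If $B$ is a single edge or a 2-connected graph, then $F^B_{ab}$ is irreducible for all distinct $a,b\in B$.*

We also need a fact about products. Let $X_0,\dots,X_\ell$ be independent and nonnegative. If $\mathbb P(X_i\le u)\le Cu$ for all $i$ and $u\le1$, then for small $\epsilon$
$$\mathbb P(X_0\cdots X_\ell\le\epsilon)\le C'\epsilon\ln^\ell(1/\epsilon). \tag{16}$$
If instead $\mathbb P(X_i\le u)\ge cu$, the reverse inequality holds with a positive constant. Both statements follow by quantile coupling with uniform variables on $[0,1]$, for which the probability is $\epsilon\sum_{j\le\ell}\ln^j(1/\epsilon)/j!$.

Let $\mathcal M$ be the set of $M\succ0$ supported on $E$ and the diagonal, with all $M_{vv}\in[1,2]$. All entries of such a matrix lie in $[-2,2]$. Put $w_k(\epsilon)=\mathrm{vol}\{M\in\mathcal M:\sigma_k(M)\le\epsilon\}$. The next two subsections show that, as $\epsilon\to0$,
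$$w_2(\epsilon)\asymp\epsilon^3\ln^m(1/\epsilon),\qquad w_3(\epsilon)=O(\epsilon^{7/2}). \tag{17}$$

### 3.3. Upper bounds

Let $M\in\mathcal M$ have $\sigma_2(M)\le\epsilon$, and apply (13) with $U$ the set of non-leaves. No two leaves are adjacent, so $M_{U^c}$ is diagonal with entries at least $1$, and $\|T^{\pm1}\|\le C$. For small $\epsilon$ it follows that $\sigma_2(S^U)\le C\epsilon$. Lemma 1, applied to $S^U$, gives two non-leaves $a,b$ with $\|S^{\{a,b\}}\|\le C\epsilon$. It suffices to bound the volume of this event for each such pair.

Let $c_1,\dots,c_\ell$ be the vertices separating $c_0=a$ from $c_{\ell+1}=b$, in order. Then $\ell\le m$. Consecutive vertices $c_i,c_{i+1}$ lie in a common block $B_i$, that is, a bridge or a maximal 2-connected subgraph. Let $G'$ be the union of these blocks.

Every cycle of $G$ lies in a single block. Hence $G'$ is an induced subgraph, and each component of $G\setminus G'$ is adjacent to exactly one vertex of $G'$. The matrix $\tilde M=S^{V(G')}$ therefore differs from $M_{V(G')}$ by a diagonal matrix, which depends only on the entries outside $G'$.

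Fix those entries, which range over a bounded set. The passage from $M_{V(G')}$ to $\tilde M$ is then a translation. Also $0\prec\tilde M\preceq M_{V(G')}$, so the entries of $\tilde M$ lie in $[-2,2]$.

Every path from $a$ to $b$ visits all the $c_i$, so (14) factorizes:
$$\prod_{i=0}^\ell\big|F^{B_i}_{c_ic_{i+1}}(\tilde M)\big|=|S_{ab}|\det\tilde M_*\le C\epsilon. \tag{18}$$
The factors involve disjoint sets of entries, since none contains a diagonal entry at any $c_j$. Each factor is irreducible by Lemma 3, and multi-affine in the coordinates (15) of its block. By Lemma 2(b) and (16), condition (18) holds on a set of volume $O(\epsilon\ln^\ell(1/\epsilon))$.

The conditions on $S_{aa}$ and $S_{bb}$ then confine $\tilde M_{aa}$ and $\tilde M_{bb}$ to intervals of length $C\epsilon$. This proves the upper bound on $w_2$.

If $\sigma_3(M)\le\epsilon$, Lemma 1 gives $U=\{a,b,v\}$ with $\|S^U\|\le C\epsilon$. Label the vertices so that $a,b$ are a closest pair among the three. They are then connected in $G\setminus v$, so $F^{G\setminus v}_{ab}$ is a nonzero polynomial. It does not involve the diagonal entries on $U$, and
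$$|F^{G\setminus v}_{ab}|=|S^U_{ab}|\det M_{U^c}\le C\epsilon .$$
This costs $O(\epsilon^{1/2})$ by Lemma 2(a). The three diagonal entries cost $O(\epsilon^3)$, which proves the bound on $w_3$.

### 3.4. Lower bound

Suppose first that $m\ge1$. Take $a,b$ attaining the maximum in (5), with $c_i$ and $B_i$ as above. Since $a$ and $b$ are not leaves, they have neighbours $a'\ne c_1$ and $b'\ne c_m$. The edges $aa'$ and $bb'$ are disjoint and contain none of $c_1,\dots,c_m$.

Assign each component of $G\setminus G'$ to one block $B_i$ to which it is attached, and call the enlarged graphs $G_i$. By (14),
$$F^G_{ab}=\prod_{i=0}^mF^{G_i}_{c_ic_{i+1}},$$
and the factors again involve disjoint sets of entries.

For a small fixed $\eta>0$, consider the box
$$M_{aa'},M_{bb'}\in[1.2,1.3],\qquad M_{vv}\in[1,1+\eta]\ \ (v\ne a,b),\qquad |M_e|\le\eta\ \text{ on the other edges}.$$
On this box $M_*=1+O(\eta)$, and the numbers $M_{aa}-S_{aa}$ and $M_{bb}-S_{bb}$ lie in $[1.4,1.7]$.

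At least one of $c_i,c_{i+1}$ belongs to $\{c_1,\dots,c_m\}$. Reversing the signs of the edges of $G_i$ at that vertex preserves the box and changes the sign of the $i$-th factor. By Lemma 2(c) and the lower bound in (16), we have $|S_{ab}|\le\epsilon/4$ on a subset of volume at least $c\epsilon\ln^m(1/\epsilon)$.

Now choose $M_{aa},M_{bb}$ so that $S_{aa},S_{bb}\in[\epsilon/2,3\epsilon/4]$. Then $0\prec S\preceq\epsilon$, so $M\in\mathcal M$ and $\sigma_2(M)\le\epsilon$. This gives $w_2(\epsilon)\ge c\epsilon^3\ln^m(1/\epsilon)$.

Suppose next that $m=0$. A connected graph which is not a star either has two disjoint edges or is a triangle.

- If $aa'$ and $bb'$ are disjoint edges, use the same box and the single factor $F^G_{ab}$. It is odd under reversal of the edges leaving $\{a,a'\}$.
- In a triangle $abv$, take $M_{av},M_{bv}\in[1.2,1.3]$ and $M_{vv}\in[1,1+\eta]$. The three entries of $S$ are translates of $M_{aa},M_{bb},M_{ab}$.

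In both cases $w_2(\epsilon)\ge c\epsilon^3$, and (17) is proved.

### 3.5. Gap distribution, energy and response function

We now return to matrices with zero diagonal. Put
$$u_k(\epsilon)=\mathrm{vol}\{Y\in\mathbb R^E:\ 1-Y\succ0,\ \sigma_k(1-Y)\le\epsilon\}.$$
Each $M\in\mathcal M$ is uniquely $\Lambda^{1/2}(1-Y)\Lambda^{1/2}$, where $\Lambda$ is diagonal with entries in $[1,2]$. The Jacobian lies in $[1,2^n]$, and the eigenvalues change by factors in $[1,2]$. Thus $2^{-n}w_k(\epsilon)\le u_k(\epsilon)\le w_k(2\epsilon)$. In particular, for all $x>0$,
$$u_2(x)\le Cx^3\ln^m(e+1/x),\qquad u_3(x)\le Cx^{7/2}.$$

Take any density allowed in Theorem 1, let $\epsilon\le1$, and substitute $J=\lambda Y$. On the event defining $P_k$ we have $\|J\|\ge\lambda-1$. Since $n\ge3$,
$$P_k(\lambda,\epsilon)\le C\min(1,\lambda^3)\,u_k(\epsilon/\lambda).$$
Also $|Y_e|\le1$, so $P_2(\lambda,\epsilon)\ge c\,u_2(\epsilon/\lambda)$ for $\lambda$ in a fixed interval $[\lambda_0,2\lambda_0]$ with $\lambda_0$ small. Integration in (12) gives
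$$\mathbb P(g\le\epsilon)\asymp\epsilon^2\ln^m(1/\epsilon),\qquad \mathbb P(r_3\le\epsilon)=O(\epsilon^{5/2}). \tag{19}$$
Together with (11) and (4), this proves the assertions with $\asymp$.

For the existence of $a_G$ we use the following theorem of Comte, Lion and Rolin [12]. In a bounded semialgebraic family of sets of dimension at most $k$, the $k$-dimensional volume is a polynomial in globally subanalytic functions of the parameter and in their logarithms. For one parameter $u\to0^+$, such functions have convergent Puiseux expansions. The volume therefore either vanishes near $0$ or is asymptotic to $c\,u^r\ln^j(1/u)$.

Apply this to the normalized area $h(u)$ of the set $\{g\le u\}$ on the unit sphere of $\mathbb R^E$. The ratio $h(u)/(u^2\ln^m(1/u))$ has a limit $h_0\in[0,\infty]$. For Gaussian couplings, homogeneity gives
$$\mathbb P(g\le\epsilon)=\overline{h(\epsilon/\rho)},\qquad \rho^2=\sum_eJ_e^2 .$$
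The right side is at least $h(\epsilon)\,\mathbb P(\rho\le1)$, so $h_0<\infty$ by (19). Since $n\ge3$, dominated convergence gives the first relation in (6), with $a_G=2h_0\,\overline{\rho^{-2}}$. This constant is positive by (19).

Let $\psi(x)$ be $e^{-x}$ or $x/(2(1+e^{\kappa x}))$. Dominated convergence again gives
$$\overline{\psi(gt)}=-\int_0^\infty\psi'(x)\,\mathbb P(g\le x/t)\,dx\sim a_G\,\frac{\ln^mt}{t^2}\int_0^\infty x\psi(x)\,dx .$$
The last integral equals $1$ and $3\zeta(3)/(4\kappa^3)$ respectively. By (10) and (19), the levels $j\ge3$ contribute $O(t^{-5/2})$ to the response and $O(t^{-7/2})$ to the energy. This completes the proof of Theorem 1. ∎

### 3.6. An example without a joint density

Gaussian marginals alone do not give the exponent 3. Take a chain with couplings $y,x,\dots,x,y$, where $x$ is repeated $k\ge2$ times and $x,y$ are independent standard Gaussians. On the circle $x^2+y^2=1$, the gap vanishes only at $x=0$.

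For small $x$, let $a,b$ be the ends of the chain and $M=\lambda-J$. By symmetry $S_{aa}=S_{bb}$. This function equals $\lambda-1/\lambda$ at $x=0$, so it has a zero near $\lambda=1$. At that zero the eigenvalues of $S$ are $\pm y^2x^k/\det M_*$, and (13) gives $g\asymp|x|^k$.

Hence $\mathbb P(g\le\epsilon)\asymp\epsilon^{1/k}$ and $\overline{\Delta e}(t)\asymp t^{-1-1/k}$. The exponent in the bound $\Delta e\le N/t$, which holds for every matrix, is thus approached arbitrarily closely.

## 4. Large graphs of bounded degree

We now prove Theorem 2. In this section the constants depend only on $d$. Fixed powers of $N$ are absorbed in $C^D$.

### 4.1. Lower bound: two strong bonds in resonance

The slow samples have two distant bonds of nearly equal strength $K$, as in Mott's picture of resonant localized states. Creating them costs $e^{-CK^2}$, and their tunnelling amplitude is of order $(C/K)^D$ at most.

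Take $a,b$ at distance $D$, with neighbours $a',b'$. Since $D\ge4$, the pairs $\{a,a'\}$ and $\{b,b'\}$ are disjoint and non-adjacent. Let $\epsilon=1/t$, $\lambda\in[K,K+1]$ and $M=\lambda-J$. We take $C_0$ large, so that in particular $\lambda\ge20d$. Let $\mathcal F_\lambda$ be the event
$$\|J_*\|\le\frac\lambda{10},\quad |J_{a*}|,|J_{b*}|\le3\lambda,\quad S_{aa}\in[-\epsilon,0],\quad S_{bb}\in[\epsilon,2\epsilon],\quad|S_{ab}|\le\epsilon .$$

On this event $S$ has one eigenvalue in $[-3\epsilon,0]$ and one in $[\epsilon,3\epsilon]$. In (13) we have $M_*\succeq0.9\lambda$ and $\|T^{\pm1}\|\le C$. Consequently $|\lambda-\lambda_1|\le C\epsilon$ and $c\epsilon\le g\le C\epsilon$, and (10) gives $\Delta e(t)\ge c\epsilon$. A given $J$ belongs to $\mathcal F_\lambda$ only for a set of $\lambda$ of measure at most $C\epsilon$. Therefore
$$\overline{\Delta e}(t)\ge c\int_K^{K+1}\mathbb P(\mathcal F_\lambda)\,d\lambda. \tag{20}$$

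**The diagonal conditions.** Start from a coupling matrix $\hat J$ with $\hat J_{aa'}=\hat J_{bb'}=\lambda$. Obtain $J$ by multiplying the couplings at $a$ by $\rho_a$ and those at $b$ by $\rho_b$, where $\rho_a,\rho_b\in[1/2,2]$. This is a change of variables with Jacobian at least $c$.

Let $\Omega$ be the condition that all other entries of $\hat J$ have modulus at most $\lambda/(10d)$. On $\Omega$ the norm conditions in $\mathcal F_\lambda$ hold. Moreover, the density of $J$ is at least $e^{-C\lambda^2}$ times the standard Gaussian density of these other entries. We have
$$S_{aa}=\lambda-\rho_a^2q_a,\qquad S_{bb}=\lambda-\rho_b^2q_b,\qquad S_{ab}=\rho_a\rho_bf,$$
where $q_a,q_b\in[0.9\lambda,1.2\lambda]$ and $f$ depend only on $\hat J$ and $\lambda$. The diagonal conditions leave an interval of length at least $c\epsilon/\lambda$ for each of $\rho_a,\rho_b$. Hence
$$\mathbb P(\mathcal F_\lambda)\ge e^{-C\lambda^2}\epsilon^2\;\mathbb P(\Omega,\ |f|\le\epsilon/4), \tag{21}$$
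where the free entries of $\hat J$ are now independent standard Gaussians.

**The tunnelling amplitude.** Let $u$ be the vector of couplings on the edges leaving $\{a,a'\}$. It has between $1$ and $2d$ components, and $f$ is odd in $u$. By (14) and Jacobi's identity for complementary minors,
$$f=-\sum_{\pi:a\to b}\ \prod_{e\in\pi}\hat J_e\;\det\big((M_*^{-1})_{\pi\setminus\{a,b\}}\big).$$

Fix the remaining couplings within the bounds of $\Omega$. For complex $u$ with $|u_e|\le2$ we still have $\|M_*^{-1}\|\le2/\lambda$. On this polydisc $f$ is holomorphic and bounded by
$$W=\lambda^3\sum_{\pi:a\to b}(2/\lambda)^{|\pi|}\prod_{e\in\pi}\omega_e .$$
Here $|\pi|$ counts edges, and $\omega_e$ equals $1$ on $aa'$ and $bb'$, $2$ on the edges of $u$, and $|\hat J_e|$ elsewhere. By Cauchy's estimate, $f$ is $CW$-Lipschitz on the real cube $|u_e|\le1$.

There are at most $d^\ell$ paths of length $\ell$, and none with $\ell<D$. The mean of $W$ is thus at most $2\lambda^3(4d/\lambda)^D$. The bounds of $\Omega$ fail with probability at most $Nd\,e^{-\lambda^2/(200d^2)}\le1/4$. With probability at least $1/2$, the remaining couplings therefore obey these bounds and $W\le8\lambda^3(4d/\lambda)^D$.

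Lemma 2(c), applied in the variables $u$, now gives
$$\mathbb P(\Omega,\ |f|\le\epsilon/4)\ge c\lambda^{-3}\min\big(1,\epsilon(\lambda/4d)^D\big).$$
With (20) and (21) this proves (8). Since $\ln N\le(D+1)\ln d$, we may take $K=C_1\sqrt D$ with $C_1\ge4d$ large enough. This gives the lower bound in (7).

### 4.2. Upper bound: averaging along a shortest path

We claim that for $\lambda\ge1$, $\epsilon>0$ and $0\le\alpha<1$,
$$P_2(\lambda,\epsilon)\le\Big(\frac C{1-\alpha}\Big)^D\epsilon^{2+\alpha}\lambda^{\alpha D}, \tag{22}$$
with an additional factor $e^{-c\lambda^2}$ when $\epsilon\le\lambda/2$.

On the event defining $P_2$, Lemma 1 gives a pair $a,b$ for which the Schur complement of $\lambda-J$ has norm at most $\delta=N^2\epsilon$. If $\epsilon\le\lambda/2$, then $\|J\|\ge\lambda/2$, so some edge $e_0$ has $|J_{e_0}|\ge\lambda/(2d)$. There are at most $C^D$ choices of $a,b,e_0$. Fix one, together with a shortest path $\pi=(v_0,\dots,v_k)$ from $a$ to $b$, where $k\le D$.

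**Creating diagonal randomness.** Let $\mu_v$ be independent and uniform on $[\lambda,2\lambda]$ for $v\in\pi$, and let $\mu_v=\lambda$ elsewhere. Set
$$M_{uv}=\lambda^{-1}\sqrt{\mu_u\mu_v}\,(\lambda-J)_{uv}.$$
Then $M_{vv}=\mu_v$, and our event implies $M\succ0$ and $\|S\|\le2\delta$.

Given $\mu$, the off-diagonal entries are independent centred Gaussians with variances in $[1,4]$. Each density is at most $\sqrt8\,e^{-x^2/16}\varphi(x)$, where $\varphi$ is the centred Gaussian density of variance $8$. Use this bound on the at most $d(k+1)$ edges touching $\pi$, and on $e_0$. At a cost $C^D$, these entries may then be taken to have density $\varphi$, independently of $\mu$. When $\epsilon\le\lambda/2$, the edge $e_0$ also supplies the factor $e^{-c\lambda^2}$.

**Integrating along the path.** The conditions on $S_{aa}$ and $S_{bb}$, integrated over $\mu_a$ and $\mu_b$, give a factor at most $(2\delta)^2$. We retain the conditions $M_*\succ0$, $|S_{ab}|\le2\delta$, and $|M_e|\le2\lambda$ on $\pi$. None of them involves $\mu_a$ or $\mu_b$.

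Fix all off-diagonal entries except those on the edges of $\pi$, and put
$$x_i=-M_{v_{i-1}v_i}\quad(1\le i\le k),\qquad y_i=\mu_{v_i}-x_i-x_{i+1}\quad(0<i<k).$$
Apart from its two end diagonal entries, $\tilde M=S^{\{v_0,\dots,v_k\}}$ is the sum of a fixed matrix, of $\mathrm{diag}(y)$, and of the Laplacian of the path with weights $x_i$.

For fixed $y$, the $(a,b)$ cofactor $\tilde F$ of $\tilde M$ is multi-affine in $x$, as in (15). Its part of degree $k$ is the cofactor of the Laplacian, namely $x_1\cdots x_k$. Under the retained conditions $y_i\in[-3\lambda,6\lambda]$, and Hadamard's inequality gives
$$|\tilde F|=|S_{ab}|\det\tilde M_*\le2\delta(2\lambda)^{k-1}.$$
The density of $(x,y)$ is at most $\lambda^{-(k-1)}\prod_i\varphi(x_i)$. By Lemma 2(a), the retained conditions have probability at most
$$9^{k-1}\Big(\frac2{1-\alpha}\Big)^k\big(2\delta(2\lambda)^{k-1}\big)^\alpha .$$
This proves the claim.

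**Integrating over $\lambda$.** For $\lambda\le1$, substitute $J=\lambda Y$ and use $|Y_e|\le1$. This gives
$$P_2(\lambda,\epsilon)\le\big(\lambda e^{(1-\lambda^2)/2}\big)^nP_2(1,\epsilon/\lambda)\le e^{3/2}\lambda^3P_2(1,\epsilon/\lambda),$$
because the bracket is at most $1$ and $n\ge3$. For $\lambda\ge1$ we use
$$\int_1^\infty\lambda^{\alpha D}e^{-c\lambda^2}d\lambda\le C^Dt_*^\alpha .$$
Equations (12) and (22) now yield
$$\mathbb P(g\le\epsilon)\le\Big(\frac C{1-\alpha}\Big)^Dt_*^\alpha\,\epsilon^{1+\alpha}$$
for $\epsilon\le1/4$. The same bound is trivial for larger $\epsilon$. By (10),
$$\overline{\Delta e}(t)\le\Big(\frac C{1-\alpha}\Big)^Dt^{-2}(t_*/t)^\alpha .$$

Take $\alpha=L/(D+L)$ with $L=\ln_+(t/t_*)$. Then $(1-\alpha)^{-1}=1+L/D$ and $(t_*/t)^\alpha\le e^D\min(1,t_*/t)$. This is the upper bound in (7), and Theorem 2 is proved. ∎

## 5. Conclusion

With independent Gaussian couplings, the late time exponent found by FPS holds on every finite connected graph that is not a star. The geometry changes the form of the decay only through a power of $\ln t$, which is read off from the cut vertices. The crossover time is far more sensitive. On graphs of bounded degree, resonances between distant strong bonds postpone the $t^{-3}$ law until the time $D^{D/2}$, to logarithmic accuracy.

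We have not computed the amplitude $a_G$, and our results do not cover discrete couplings. It would also be interesting to know how fast the degree must grow with $N$ for the crossover time to become polynomial.

## Appendix A. Small values of polynomials: proof of Lemma 2

Part (a) is a fractional moment estimate of the kind used in localization theory [13]. Part (b) is a counterpart, for real volumes, of the theorem of Bath, Mustață and Walther [14] that irreducible multi-affine hypersurfaces have rational singularities. We give a direct proof. Related volumes of tubes around vanishing minors, with their logarithmic factors, were studied for directed Gaussian graphical models in [15].

**(a)** If $x$ has density at most $1$, the mean of $|x-u|^{-\alpha}$ is at most $2/(1-\alpha)$ for every $u$. Write $F=Ax_k+B$. The mean of $|F|^{-\alpha}$ over $x_k$ is at most $2|A|^{-\alpha}/(1-\alpha)$. Induction and Markov's inequality give the first statement.

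For the second statement, choose a monomial of maximal degree and fix the variables which do not occur in it. Its coefficient does not depend on them, so the first statement applies.

**(b)** We may work on $[-1,1]^k$ and assume that $F$ depends on every variable. Let $\nu_j(x_{j+1},\dots,x_k)$ be the Euclidean norm of the vector of coefficients of $F$, regarded as a polynomial in $x_1,\dots,x_j$. As $F$ is affine in $x_1$, the set of $x_1\in[-1,1]$ with $|F|\le\epsilon$ has length at most $C\epsilon/\nu_1$. It suffices to prove that $1/\nu_1$ is integrable. We prove the following statement by downward induction on $j$.

> $(\mathrm H_j)$ For every nonzero polynomial $q(x_{j+1},\dots,x_k)$, the function $\nu_j^{-1}|q|^{-\eta}$ is integrable on the cube for all sufficiently small $\eta>0$.

The statement $(\mathrm H_k)$ is trivial. Assume $(\mathrm H_j)$ for some $j\ge2$, and put $y=(x_{j+1},\dots,x_k)$. The vector of coefficients of $F$ in $x_1,\dots,x_{j-1}$ has the form $x_jA(y)+B(y)$, with $A\not\equiv0$. Let
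$$\Gamma(y)=|A|^2|B|^2-(A\cdot B)^2 .$$

This polynomial is nonzero. Otherwise $B=(u/v)A$ for coprime polynomials $u(y),v(y)$, and $vF=(vx_j+u)\,\partial_jF$. The irreducible polynomial $vx_j+u$ would then divide $F$. This is impossible, since $F$ is irreducible and involves $x_1$.

The two-column matrix $(A,B)$ has largest singular value at least $\nu_j/\sqrt2$, and smallest singular value at least $\sqrt\Gamma/\nu_j$. For some angle $\phi=\phi(y)$ we therefore have
$$\nu_{j-1}\ge\frac{\nu_j}{\sqrt2}\,|x_j\cos\phi+\sin\phi|,\qquad \nu_{j-1}\ge\frac{\sqrt\Gamma}{\nu_j}.$$
Since $\nu_j$ is bounded, a weighted geometric mean gives, for $0<\theta<1$,
$$\nu_{j-1}^{-1}\le C\,\nu_j^{-1}\,\Gamma^{-\theta/2}\,|x_j\cos\phi+\sin\phi|^{-(1-\theta)}. \tag{A.1}$$

Let $q(x_j,y)$ be nonzero, of degree $p$ in $x_j$, with leading coefficient $q_0(y)$. For almost every $y$ we can write $|q|=|q_0|\prod_{i\le p}|x_j-z_i|$ with complex $z_i$. Take $\theta=2(p+1)\eta$, with $\eta$ small.

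After multiplying (A.1) by $|q|^{-\eta}$, the linear factors in $x_j$ appear with negative exponents of total size $\tau=1-\theta+p\eta<1$. Each such factor, raised to the power $-\tau$, has an integral over $[-1,1]$ bounded uniformly in $\phi$ and $z_i$. Hölder's inequality gives
$$\int_{-1}^1\nu_{j-1}^{-1}|q|^{-\eta}\,dx_j\le C_\eta\,\nu_j^{-1}\,|q_0\Gamma^{p+1}|^{-\eta}.$$
The right side is integrable for small $\eta$, by $(\mathrm H_j)$. This proves $(\mathrm H_{j-1})$. Finally, take $q=1$ in $(\mathrm H_1)$.

**(c)** Let $f_\epsilon$ be $f$ truncated to $[-\epsilon,\epsilon]$. It has mean zero, so the $L^1$ Poincaré inequality on $Q$ gives
$$\epsilon\,\mathrm{vol}\{|f|>\epsilon\}\le\int_Q|f_\epsilon|\le C_Q\int_Q|\nabla f_\epsilon|\le C_QW\,\mathrm{vol}\{|f|\le\epsilon\}.$$
The two volumes add up to $\mathrm{vol}\,Q$, and the claim follows. ∎

## Appendix B. Irreducibility of the cofactor: proof of Lemma 3

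Two standard properties of $B$ are needed. No vertex other than $a,b$ lies on every path from $a$ to $b$. Every vertex lies on some such path, by Menger's theorem.

For each vertex $v$, define a degree $\deg_v$ by giving weight $2$ to $M_{vv}$, weight $1$ to the edges at $v$, and weight $0$ to all other entries. The cofactor $F=F^B_{ab}$ is homogeneous for each of these degrees, and hence so is every factor of $F$. Since $\deg_aF=1$, in any factorization of $F$ into two polynomials one factor $Q$ has $\deg_aQ=0$. We show that $Q$ is constant.

Fix a path $\pi$ from $a$ to $b$. Set to zero all entries except the edges of $\pi$ and the diagonal entries outside $\pi$. By (14), $F$ becomes the monomial
$$\pm\prod_{e\in\pi}M_e\prod_{v\notin\pi}M_{vv}.$$
Thus $Q$ becomes a nonzero multiple of a subproduct of this monomial, with the same degrees as $Q$. In particular $\deg_vQ$ is even for $v\notin\pi$. As $\pi$ is arbitrary, $\deg_vQ$ is even for every $v\ne a,b$.

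The subproduct does not contain the first edge of $\pi$, because $\deg_aQ=0$. Parity at the next vertex excludes the second edge, and so on along the path. Hence $\deg_vQ=0$ at every vertex of $\pi$. Every vertex lies on some path, so all degrees of $Q$ vanish and $Q$ is constant. ∎
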